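\documentclass[letterpaper, 10pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{\LARGE \bf
An Elementary Proof of the Lyapunov-Net Certification Theorem
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short, self-contained proof of the certification theorem of Gaby, Zhang and Ye: for a suitable Lyapunov-Net with weights in $[-1,1]$, the empirical risk on a fine enough sample has minimum zero, and every minimizer is a Lyapunov function outside a prescribed ball. The proof uses no approximation theorem for neural networks. It rests on two facts: squared-ReLU neurons span an algebra, and strict decrease survives taking powers and positive multiples. Our network also has the uniform Lipschitz constant that the original argument uses without proof. An example shows that the theorem fails for some networks that lack it.
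\end{abstract}

\section{INTRODUCTION}

A Lyapunov function proves stability of an equilibrium through an inequality that must hold at a continuum of states. Neural networks are a popular way to search for such functions \cite{chang,grune,richards}, but training tests the inequality at only finitely many states. Two questions follow. Can a network pass the test? Is a network that passes it a Lyapunov function?

Gaby, Zhang and Ye address both questions for their Lyapunov-Net in \cite[Theorem 1]{gzy}. Nearly all of their effort goes into the first. They quote a Sobolev-norm approximation theorem for networks, deduce that Lyapunov-Nets are dense in a class of candidate functions, rebuild every layer to bound its weights, and track the approximation error in the decay rate.

The theorem, however, does not ask the network to be close to a given Lyapunov function. It asks only for decrease along trajectories. This observation leads to the following contributions:
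\begin{itemize}
\item We prove the theorem from elementary calculus. The network with zero risk computes, on the relevant set, a large multiple of the fourth power of a polynomial.
\item We weaken the hypotheses. Any strict $C^1$ Lyapunov function suffices, and both the decay margin and the coefficient of the regularizing term may be prescribed arbitrarily.
\item We prove that the Lipschitz constant in the statement exists for our network, and show that this depends on the choice of network.
\end{itemize}

Section \ref{sec:related} identifies the earlier ideas that we use. Section \ref{sec:proof} contains the complete proof. Section \ref{sec:comparison} compares the statement and the proof with those of \cite{gzy}, and Section \ref{sec:conclusion} gives a summary.

\section{RELATED WORK}
\label{sec:related}

We begin with neural Lyapunov functions and then turn to the approximation tools behind them.

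\paragraph{Neural Lyapunov functions and their guarantees}
The closest work is \cite{gzy}. The form of the candidate function, the risk, the covering condition and the final Lipschitz estimate below all come from that paper. Two features of our network are also borrowed. Richards et al.\ \cite{richards} remove the biases so that a network vanishes at the origin, and Manek and Kolter \cite{manek} end their network with a nonnegative $C^1$ activation.

For other architectures, Zhou et al.\ \cite{zhou} prove that neural Lyapunov functions exist outside a small neighborhood of the origin. Liu \cite{liu} obtains strict decrease up to the origin for systems with a stable homogeneous leading part, using the $C^1$ approximation theorem of \cite{hornik}. Zhong et al.\ \cite{zhong} point out that a candidate with zero empirical risk can have spurious critical points.

\paragraph{Polynomials and rectified power units}
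Peet \cite{peet} obtains polynomial Lyapunov functions by approximating a function together with its gradient. Our Lemma \ref{lem:poly} is the easy case of this idea, in which the origin is excluded, and we prove it with Landau's classical kernel \cite{landau}. Li, Tang and Yu \cite{li} use identities such as \eqref{eq:identities} to represent polynomials exactly by squared-ReLU networks. Approximation rates for such networks with bounded weights appear in \cite{belomestny}. Replacing a large weight by several neurons is a device also used in \cite{gzy}. None of these results is assumed below.

\section{PROPOSED PROOF}
\label{sec:proof}

Consider $x'=f(x)$ on $\Omega=[-1,1]^d$. We write $\|\cdot\|$ for the Euclidean norm, $B(x;\rho)$ for an open ball, $D$ for the gradient in $x$, and $t_+=\max(t,0)$. Fix $\delta\in(0,1)$. The set $\Omega_\delta:=\Omega\setminus B(0;\delta)$ is compact.

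\begin{definition}
A function $V$ is a \emph{$\delta$-accurate Lyapunov function} if $V(0)=0$, $V>0$ on $\Omega\setminus\{0\}$, and $DV\cdot f<0$ on $\Omega_\delta$.
\end{definition}

\subsection{The network and its properties}

Fix any $\bar\alpha>0$. The Lyapunov-Net of \cite{gzy} built on a network $\phi_\theta$ is
\begin{equation}\label{eq:V}
V_\theta(x)=|\phi_\theta(x)-\phi_\theta(0)|+\bar\alpha\|x\|.
\end{equation}
It is positive definite for every $\theta$. In the theorem, $\phi_\theta$ is a feed-forward network with the RePU activation $\sigma(t)=(t_+)^2$, its parameters range over $\Theta=[-1,1]^m$, and its architecture may depend on $f$ and $\delta$.

We take the network in which each neuron reads all earlier nodes and has no bias:
\begin{equation}\label{eq:net}
\begin{aligned}
z_j&=x_j &&(1\le j\le d),\\
z_j&=\sigma\Big(\sum_{i<j}\theta_{ji}z_i\Big) &&(d<j\le n),
\end{aligned}
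\end{equation}
with output $\phi_\theta=z_n$, where $n>d$. Such skip connections are standard in approximation theory; see \cite{gkp}. Layered networks with biases are treated in Section \ref{sec:layered}.

For every $\theta$ we have $\phi_\theta\ge0=\phi_\theta(0)$, so the absolute value disappears:
\begin{equation}\label{eq:smooth}
V_\theta(x)=\phi_\theta(x)+\bar\alpha\|x\|.
\end{equation}

\subsection{Samples and empirical risk}

For $c\in(0,1)$, call a finite set $X\subset\Omega_\delta$ a \emph{$c$-cover} if the balls $B(x;c\|x\|)$, $x\in X$, cover $\Omega_\delta$. A $c$-cover exists by compactness, since each $x\in\Omega_\delta$ lies in its own ball. For a margin $\bar\gamma>0$, the empirical risk is
\begin{equation}\label{eq:risk}
\hat\ell(\theta)=\frac1{|X|}\sum_{x\in X}\big(DV_\theta(x)\cdot f(x)+\bar\gamma\|x\|\big)_+ .
\end{equation}

\subsection{Existence and certification theory}

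\noindent\textbf{Assumption 1.}
The field $f$ vanishes at $0$ and has a Lipschitz constant $L_f$ on $\Omega$.

\noindent\textbf{Assumption 2.}
Some $C^1$ function $V^*$ on $\Omega\setminus\{0\}$ satisfies $V^*>0$ and $DV^*\cdot f<0$ there.

As usual, $C^1$ on a set means $C^1$ on an open neighborhood of it. We first replace $V^*$ by a polynomial.

\begin{lemma}\label{lem:poly}
There is a polynomial $p$ with $p(0)=0$ such that $p>0$ and $Dp\cdot f<0$ on $\Omega_\delta$.
\end{lemma}

\begin{proof}
Multiply $V^*$ by a smooth cutoff to get a compactly supported $W\in C^1(\mathbb R^d)$ with $W(0)=0$ and $W=V^*$ near $\Omega_\delta$. Take $R>\operatorname{diam}(\Omega\cup\operatorname{supp}W)$. Let $\kappa_k$ be the probability density proportional to $(R^2-\|y\|^2)_+^k$, and put $q_k=\kappa_k*W$. For $x\in\Omega$ and $y\in\operatorname{supp}W$, the truncation in $\kappa_k(x-y)$ is inactive. Hence $q_k$ agrees on $\Omega$ with a polynomial.

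For $0<\rho<R$, comparison with the mass in $B(0;\rho/2)$ shows that the mass of $\kappa_k$ outside $B(0;\rho)$ is at most
\[
\Big(\frac{2R}{\rho}\Big)^d\Big(\frac{R^2-\rho^2}{R^2-\rho^2/4}\Big)^k\longrightarrow0 .
\]
Since $W$ and $DW$ are uniformly continuous, $q_k\to W$ and $Dq_k=\kappa_k*DW\to DW$ uniformly. On the compact set $\Omega_\delta$, both $W$ and $-DW\cdot f$ have positive minima. Thus $p=q_k-q_k(0)$ works for large $k$.
\end{proof}

The next lemma is the heart of the proof.

\begin{lemma}\label{lem:witness}
For any $\gamma>0$ and all sufficiently large $n$, the network \eqref{eq:net} has a parameter $\theta^*\in\Theta$ such that
\begin{equation}\label{eq:witness}
DV_{\theta^*}(x)\cdot f(x)\le-\gamma\|x\|\quad\text{for all }x\in\Omega_\delta .
\end{equation}
\end{lemma}

\begin{proof}
Call a function a \emph{neuron} if it occurs as some $z_j$, $j>d$, in a network \eqref{eq:net} with weights in $[-1,1]$. Any finite list of neurons, with repetitions allowed, occurs in a single such network: concatenate their networks, sharing the inputs and setting the cross weights to zero.

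Let $\mathcal A$ be the real linear span of the coordinates and all neurons. If $u\in\mathcal A$ and $K$ is large, the coefficients of $u/K$ lie in $[-1,1]$, so $\sigma(u/K)$ and $\sigma(-u/K)$ are neurons. The identities
\begin{equation}\label{eq:identities}
\begin{aligned}
u^2&=K^2\sigma(u/K)+K^2\sigma(-u/K),\\
4uv&=(u+v)^2-(u-v)^2
\end{aligned}
\end{equation}
then show that $\mathcal A$ is closed under products. It therefore contains the polynomial $p$ of Lemma \ref{lem:poly}, which has no constant term. Fix $K$ such that $z=\sigma(p/K)$ is a neuron.

Feed $r$ copies of $z$, each with weight $1$, into an output neuron. This gives $\phi_{\theta^*}=\sigma(rz)$, which equals $r^2p^4/K^4$ on the open set $\{p>0\}\supset\Omega_\delta$. By compactness there is $\mu>0$ with $p^3Dp\cdot f\le-\mu\|x\|$ on $\Omega_\delta$. From \eqref{eq:smooth} and $\|f(x)\|\le L_f\|x\|$ we get, on $\Omega_\delta$,
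\[
DV_{\theta^*}(x)\cdot f(x)\le\Big(\bar\alpha L_f-\frac{4\mu r^2}{K^4}\Big)\|x\|.
\]
A large $r$ gives \eqref{eq:witness}. Every larger $n$ is obtained by inserting unused neurons before the output.
\end{proof}

It remains to supply the Lipschitz constant.

\begin{lemma}\label{lem:lip}
For each $n$ there is $M>0$ such that the network \eqref{eq:net} satisfies
\begin{equation}\label{eq:lip}
DV_\theta\cdot f\text{ is $M$-Lipschitz on $\Omega_\delta$ for all }\theta\in\Theta .
\end{equation}
\end{lemma}

\begin{proof}
By the chain rule, $D\phi_\theta(x)$ is built from the entries of $(x,\theta)$ by sums, products, $\sigma$ and $\sigma'(t)=2t_+$. Each operation is Lipschitz on bounded sets, so $D\phi_\theta(x)$ is bounded and Lipschitz on $\Omega\times\Theta$. The maps $x/\|x\|$ and $f$ are bounded and Lipschitz on $\Omega_\delta$. Hence $DV_\theta\cdot f=(D\phi_\theta+\bar\alpha x/\|x\|)\cdot f$ is Lipschitz on $\Omega_\delta\times\Theta$.
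\end{proof}

\begin{theorem}\label{thm:main}
Let Assumptions 1 and 2 hold, and let $\delta\in(0,1)$ and $\bar\alpha,\gamma>0$. Take the network \eqref{eq:net} with $n$ as in Lemma \ref{lem:witness} and $M$ as in Lemma \ref{lem:lip}. Choose any $\bar\gamma\in(0,\gamma]$, any $c$ with $0<c<\min(1,\bar\gamma/M)$, and any $c$-cover $X$. Then $\hat\ell$ attains the minimum value $0$ on $\Theta$, and for every minimizer $\hat\theta$ the function $V_{\hat\theta}$ is a $\delta$-accurate Lyapunov function.

The same conclusion holds for every other network that satisfies \eqref{eq:witness} and \eqref{eq:lip}.
\end{theorem}

\begin{proof}
We have $\hat\ell\ge0$, and $\hat\ell(\theta^*)=0$ by \eqref{eq:witness}. So the minimum is $0$, and at a minimizer $\hat\theta$ every term of \eqref{eq:risk} vanishes. Given $y\in\Omega_\delta$, pick $x\in X$ with $\|y-x\|<c\|x\|$. By \eqref{eq:lip},
\begin{align*}
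DV_{\hat\theta}(y)\cdot f(y)&\le-\bar\gamma\|x\|+Mc\|x\|\\
&\le-(\bar\gamma-Mc)\delta<0 .
\end{align*}
Positive definiteness follows from \eqref{eq:V}.
\end{proof}

\section{COMPARISON AND EXAMPLE}
\label{sec:comparison}

The proof is now complete. This section checks that nothing in the original statement has been lost.

\subsection{Comparison with the original theorem}

We compare Theorem \ref{thm:main} with \cite[Theorem 1]{gzy} in four respects.

First, \cite{gzy} assumes that $V^*\in C^1(\Omega)$ satisfies $\alpha\|x\|\le V^*\le\beta\|x\|$ and $DV^*\cdot f\le-\gamma\|x\|$. These conditions imply our Assumption 2, as does their variant with comparison functions. Differentiability at $0$ must in fact be dropped from them, since at an interior minimum it would force $V^*(x)=o(\|x\|)$.

Second, \cite{gzy} requires $\bar\alpha<\alpha$ and $\bar\gamma<a_{\gamma,\varepsilon}$, where $a_{\gamma,\varepsilon}<\gamma$ is the decay rate left after an approximation error $\varepsilon$. Theorem \ref{thm:main} covers all these values with the same risk and the same range of $c$.

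Third, the $c$-covers are exactly the sets described in the statement of \cite[Lemma 4]{gzy}, and we allow all of them. An explicit size bound is also available. For $t=2^j\delta$ with $0\le j<\lceil\log_2(\sqrt d/\delta)\rceil$, choose a maximal subset of $\Omega\cap\{t\le\|x\|\le2t\}$ with pairwise distances at least $ct$. By maximality, the union of these subsets is a $c$-cover. Comparing volumes of disjoint balls of radius $ct/2$ gives
\[
|X|\le(1+4/c)^d\,\lceil\log_2(\sqrt d/\delta)\rceil .
\]

Fourth, the proof is shorter in what it must establish. The quoted Sobolev approximation theorem, the density of Lyapunov-Nets, the rebuilding of layers and the estimate of the lost decay rate \cite[Lemmas 1--3]{gzy} are all replaced by Lemmas \ref{lem:poly} and \ref{lem:witness}. The grid construction of \cite[Lemma 4]{gzy} is replaced by compactness. Property \eqref{eq:lip} is asserted in \cite{gzy} without proof. Neither argument bounds the size of the network.

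\subsection{Layered networks with biases}
\label{sec:layered}

The same identities give \eqref{eq:witness} for ordinary layered networks with a linear output and all weights and biases in $[-1,1]$. Let $\mathcal A_0$ be the space of affine functions. For $L\ge1$, let $\mathcal A_L$ be the span of the neurons in the $L$th hidden layers of such networks. By \eqref{eq:identities}, $u,v\in\mathcal A_L$ implies $uv\in\mathcal A_{L+1}$. Hence $\mathcal A_L$ contains all polynomials of degree at most $2^L$.

For $L\ge1$, each element of $\mathcal A_L$ is the output of such a network, because a large coefficient can be divided among copies of a neuron. We may therefore take $\phi_{\theta^*}=rp$. Then $V_{\theta^*}=rp+\bar\alpha\|x\|$ near $\Omega_\delta$, and \eqref{eq:witness} holds for large $r$.

So for layered networks, too, the minimum risk is $0$, and every minimizer is certified whenever the constant $M$ used in \cite{gzy} exists. The next example shows that this last condition is not automatic.

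\subsection{Why the network must be chosen}

Let $d\ge2$, $f(x)=-x$ and $\bar\alpha,\bar\gamma\in(0,\delta/2)$. Let $X\subset\Omega_\delta$ be any nonempty finite set, and choose a unit vector $e$ with $\delta e\notin X$. For $\delta\le s<3\delta/2$ put $v=se/2$. One hidden layer of $2d$ neurons with parameters in $[-1,1]$ computes
\[
\phi_\theta(x)=\sum_{j=1}^d\big(\sigma(x_j-v_j)+\sigma(v_j-x_j)\big)=\|x-v\|^2 .
\]
Set $g(x)=\phi_\theta(x)-\phi_\theta(0)=\|x\|^2-s\,e\cdot x$. On $\Omega_\delta$,
\[
Dg\cdot f=-2\|x\|^2+s\,e\cdot x<-\tfrac{\delta}{2}\|x\| .
\]
When $s=\delta$, the function $g$ is positive on $\Omega_\delta\setminus\{\delta e\}$. Since $X$ is finite, we can fix $s$ slightly larger than $\delta$ with $g>0$ on $X$. Then $DV_\theta\cdot f=Dg\cdot f-\bar\alpha\|x\|<-\bar\gamma\|x\|$ on $X$, so $\hat\ell(\theta)=0$. But $g(\delta e)<0$, and at that point
\[
DV_\theta\cdot f=-Dg\cdot f-\bar\alpha\delta>(\delta/2-\bar\alpha)\delta>0 .
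\]
Thus no finite sample certifies all minimizers for this architecture. The cause is the jump of $DV_\theta$ where $g$ changes sign. The theorem must therefore either assume a condition such as \eqref{eq:lip} or choose a network that satisfies it, and Theorem \ref{thm:main} covers both readings.

\section{CONCLUSIONS}
\label{sec:conclusion}

The certification theorem for Lyapunov-Net needs no density theorem for networks. A polynomial inherits the two strict Lyapunov inequalities away from the origin, RePU neurons with bounded weights span that polynomial, and repeating one neuron supplies any desired margin. Removing the biases and ending the network with a neuron makes the absolute value inactive, which justifies the passage from the samples to all of $\Omega_\delta$.

\end{document}
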